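# Which Penalty and Which Start? Sharp Recovery Exponents for Iterative Proximal Projection and Concave Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative proximal projection (IPP) and the smoothed $\ell_0$ (SL0) algorithm rest on two principles: the penalty should be close to $\ell_0$, and the threshold should be lowered gradually from a large value. We prove that both principles lose polynomial factors on Bernoulli–Gaussian signals of low sparsity. Let $\gamma=1-m/n$ be small, and let $\varepsilon$ be the fraction of zero entries. We determine the phase transition of exact $\ell_q$ minimization up to constants for every $0<q<1$. It is not monotone in $q$. The unique best choice is $q=1/2$, which needs $\varepsilon\asymp(\gamma\log(1/\gamma))^{3/4}$, and no continuous concave penalty has a better exponent. IPP attains each of these transitions up to a constant. We then show that warm-starting destroys information. With the SCAD or SL0 shrinkage and inner loops of length about $1/\varepsilon$, IPP needs $\varepsilon\approx\gamma^{3/5}$ if its first threshold is large, but only $\varepsilon\asymp\gamma^{3/4}$ if the early stages are skipped.**

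***Index Terms*—Sparse signal recovery, phase transition, $\ell_q$ minimization, graduated non-convexity, SL0, SCAD**

## I. Introduction

A common way to recover a sparse $\mathbf x^*\in\mathbb R^n$ from $\mathbf y=\mathbf A\mathbf x^*\in\mathbb R^m$ is to solve

$$\min_{\mathbf x}\ \sum_{i=1}^n\rho(|x_i|)\quad\text{s.t.}\quad \mathbf A\mathbf x=\mathbf y,\tag{1}$$

where $\rho$ is concave. The IPP algorithm of Ghayem *et al.* [1], like its predecessors [2], [3], alternates a shrinkage with a projection onto the constraint. It follows graduated non-convexity [4]: the threshold starts large, and each stage initializes the next.

In the experiments of [1], the advantage of IPP is greatest for the least sparse signals, and it depends strongly on the penalty. The theory in [1] concerns convergence to a critical point. Explaining the recovery performance is left open there.

We study this question on the ensemble used in [1], at the low-sparsity end of the phase diagram. The matrix $\mathbf A$ has i.i.d. standard Gaussian entries. Independently of it, each entry of $\mathbf x^*$ is zero with probability $\varepsilon$ and standard Gaussian otherwise. Put $d=n-m$, let $d/n\to\gamma$, and write $L=\log(e/\gamma)$. Table I summarizes the results.

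**TABLE I:** Order of the fraction of zeros needed as $\gamma\to0$. A larger exponent is better.

| Method | Required $\varepsilon$ |
|---|---|
| $\ell_1$ minimization (known [5]) | $\gamma^{1/2}$ |
| $\ell_q$ minimization, $1/2<q<1$ | $\gamma^{1-q/2}$ |
| $\ell_{1/2}$ minimization | $(\gamma L)^{3/4}$ |
| $\ell_q$ minimization, $0<q<1/2$ | $\gamma^{(2-q)/(3-2q)}$ |
| IPP (SCAD or SL0), large first threshold, inner loops as in Theorem 3 | $\gamma^{3/5}$, up to logarithms |
| IPP (SCAD or SL0), first threshold of order $\sqrt\gamma$ | $\gamma^{3/4}$ |
| $\ell_0$ minimization (known) | $\gamma$ |

Section II states the theorems and compares them with earlier work. Section III concludes. The proofs are in the appendices.

For $\mathbf v\in\mathbb R^n$ we write $\|\mathbf v\|=\|\mathbf v\|_2/\sqrt n$. For random variables, $\|\cdot\|$ is the $L^2$ norm. The variable $X$ has the law of an entry of $\mathbf x^*$, and $G,Z$ are standard Gaussians, all independent. "W.h.p." means with probability tending to one as $n\to\infty$, with $\gamma$, $\varepsilon$ and the inner-loop length fixed.

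Constants, including those in $\lesssim$ and $\asymp$, depend only on the penalty or shrinkage and on the parameters $w,c$ below. We always assume that $\gamma$ is below a small constant and that $\varepsilon\le1/2$.

## II. Recovery Exponents

### A. Background on IPP

Let $\Pi$ be the orthogonal projection onto $\ker\mathbf A$. We write a shrinkage with threshold $\alpha$ as $x\mapsto x-\psi_\alpha(x)$, where $\psi_\alpha(x)=\alpha\psi(x/\alpha)$ and $\psi$ is odd. We consider three choices, given here for $t\ge0$:

- **SL0** [2]: $\psi(t)=te^{-t^2}$.
- **SCAD** [6], with $a>2$: $\psi(t)=\min\{t,\,1,\,(a-t)_+/(a-2)\}$.
- **$\ell_q$ shrinkage** [7], with $0<q<1$: $\psi(t)=\min\{t,t^{q-1}\}$.

Shrinking a feasible point $\mathbf x$ and projecting back gives $\mathbf x-\Pi\psi_\alpha(\mathbf x)$. Algorithm 1 is therefore the noiseless iteration [1, eq. (14)], with inner loops of a fixed length that start at rest.

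**Algorithm 1** IPP with $T$ iterations per threshold

1. **Inputs:** $w\in[0,1)$, $c\in(0,1)$, $T$, $\alpha_0$.
2. Start from $\mathbf A^\dagger\mathbf y$.
3. For $\alpha=\alpha_0,c\alpha_0,c^2\alpha_0,\dots$, set the previous iterate equal to the current one, and repeat $T$ times:

$$\tilde{\mathbf x}_k=\mathbf x_k+w(\mathbf x_k-\mathbf x_{k-1}),\qquad \mathbf x_{k+1}=\tilde{\mathbf x}_k-\Pi\psi_\alpha(\tilde{\mathbf x}_k).\tag{2}$$

We take $\alpha_0\le n$ to be an integer power of $c$. It may depend on the data, so the choice $3\|\mathbf A^\dagger\mathbf y\|_\infty$ of [1] is covered after rounding.

### B. The choice of penalty

We say that (1) *succeeds* if $\mathbf x^*$ is w.h.p. its unique minimizer, and *fails* if $\mathbf x^*$ is w.h.p. not a minimizer. Define

$$\varepsilon_q(\gamma)=\begin{cases}\gamma^{(2-q)/(3-2q)},&0<q<1/2,\\ (\gamma L)^{3/4},&q=1/2,\\ \gamma^{1-q/2},&1/2<q<1.\end{cases}$$

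**Theorem 1.**

*(a) Let $\rho(t)=t^q$ with $0<q<1$. There is a constant $C$ such that (1) succeeds if $\varepsilon\ge C\varepsilon_q(\gamma)$ and fails if $\varepsilon\le\varepsilon_q(\gamma)/C$.*

*(b) Let $\rho\not\equiv0$ be any continuous, nondecreasing, concave function on $[0,\infty)$ with $\rho(0)=0$. For every constant $C_1$, there are arbitrarily small $\gamma$ at which (1) fails for all $\varepsilon\le C_1\gamma^{3/4}$.*

*Proof:* See Appendix B.

**Remark 1.** The exponent rises from $1/2$ to $3/4$ as $q$ decreases from $1$ to $1/2$. It then falls to $2/3$ as $q\to0$. The theorem concerns global minimizers, so the loss for small $q$ is not caused by local minima. The penalty is fixed as $\gamma\to0$. A penalty that is pushed towards $\ell_0$ along with $\gamma$ is outside its scope.

### C. The choice of the first threshold

**Theorem 2.** *There are constants $C_0,C$ with the following property. Let $T\ge C/\varepsilon$ and $\alpha_0\ge C_0\sqrt\gamma$, and assume one of these conditions:*

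- *(a) The shrinkage is $\ell_q$, and $\varepsilon\ge C\varepsilon_q(\gamma)$.*
- *(b) The shrinkage is SCAD or SL0, and $\varepsilon\ge C\gamma^{3/5}$.*
- *(c) The shrinkage is SCAD or SL0, $\alpha_0\le C_0\sqrt\gamma/c$, and $\varepsilon\ge C\gamma^{3/4}$.*

*Then w.h.p. every iterate computed with threshold $\alpha$ satisfies $\|\mathbf x_k-\mathbf x^*\|\le\alpha$. In particular, $\mathbf x_k\to\mathbf x^*$ geometrically.*

*Proof:* See Appendix C.

By (a), IPP matches global $\ell_q$ minimization up to a constant factor. By (c) and Theorem 1(b), it outperforms global minimization of any fixed continuous concave penalty along a sequence $\gamma\to0$. The next theorem shows that the gap between (b) and (c) is real.

**Theorem 3.** *Let $\alpha_0\ge1$ and $\gamma^{3/4}\le\varepsilon\le\gamma^{3/5}L^{-24}$, and put $K=\gamma\varepsilon^{-5/3}$. Use SCAD with $1\le\varepsilon T\le K^2$, or SL0 with $1\le\varepsilon T\le K^{1/4}$. Then w.h.p. every iterate computed with a threshold $\alpha\le\varepsilon^{1/3}$ satisfies*

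$$\|\mathbf x_k-\mathbf x^*\|\gtrsim\varepsilon^{1/3}K^{-3/4}\ge\varepsilon^{-1/12}\sqrt\gamma.\tag{3}$$

*For SCAD and any $T$ with $1/\varepsilon\le T\le\exp(K^{1/7})$, the bound (3) holds for all thresholds in $[\varepsilon^{1/3}K^{-3/2},\varepsilon^{1/3}]$.*

*Proof:* See Appendix E.

**Remark 2.** The starting point $\mathbf A^\dagger\mathbf y$ has error about $\sqrt\gamma$, so the warm-started algorithm ends polynomially farther from $\mathbf x^*$ than it began. For example, take $\varepsilon=\gamma^{0.7}$ and $T=\lceil C/\varepsilon\rceil$. Then IPP fails, and the same run with its early stages deleted recovers $\mathbf x^*$ exactly. Both statements hold for every fixed extrapolation weight $w<1$.

**Remark 3.** The mechanism is the following. SCAD and SL0 essentially ignore entries much larger than $\alpha$. An inner loop that converges therefore forgets what those entries revealed about the error. The remaining nonzero entries carry Fisher information of order $\alpha^3$ only, and this runs out before the zeros can take over. The loss thus comes from the unbiasedness for which SCAD is recommended in [1], [6].

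For reference, the order in Theorem 2(c) is the best possible for a broad class of iterations. A *first-order method* starts from $\mathbf A^\dagger\mathbf y$ and performs a number of steps independent of $n$. Each step applies $\Pi$ to an earlier vector, or a fixed Lipschitz function entrywise to several earlier vectors.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that, if $\varepsilon\le c_0\gamma^{3/4}$, every first-order method has error at least $c_0\sqrt\gamma$ w.h.p.*

*Proof:* See Appendix D.

### D. Relation to prior art

*1) $\ell_q$ minimization:* The special status of $q=1/2$ was proposed on experimental grounds by Xu *et al.* [8]. Wang, Xu and Tang [9] treated $m/n\to1$ with worst-case amplitudes on a fixed support and sign pattern. They found the same threshold for all $q<1$. The replica analysis of Zheng *et al.* [10] also predicts a common transition for all $q<1$. Theorem 1 shows that, for Gaussian amplitudes, even the exponent of the transition of (1) depends on $q$, and that $1/2$ is optimal.

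*2) Robust regression:* By the duality of [11], our model is noiseless regression in dimension $d$ with $n$ samples, a fraction $\varepsilon$ of inliers, and Gaussian outliers. For arbitrary oblivious outliers, the known efficient methods need $n\gtrsim d/\varepsilon^2$, and [12] gives evidence that the factor $\varepsilon^{-2}$ is necessary.

The closest work is that of Compton and Schramm [13]. They prove a barrier at $\sqrt{nd}$ inliers for convex M-estimators and design estimators that work at the computational threshold. To our knowledge, the identification of that threshold with $d^{3/4}n^{1/4}$ inliers is due to them, and we claim no priority for the exponent $3/4$ as a computational benchmark. Our contributions are the classification of penalties, the fact that IPP reaches these scales without logarithmic losses, and the failure of warm-starting.

*3) Tools:* Lemma 3 is the conditioning argument behind state evolution for approximate message passing (AMP) [14], [15]. Proposition 1 is a version of the optimality of Bayesian AMP [16]. The fixed-point equations in Appendix E are those of high-dimensional M-estimation [17]; see [18] for recent non-convex versions. The new step in Theorem 3 is to restart the information bound of [16] at a stationary point, and to restrict it to the entries that the algorithm can still see.

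## III. Conclusions and Future Works

For Bernoulli–Gaussian signals of low sparsity, $\ell_{1/2}$ has the best exponent among continuous concave penalties, and graduated non-convexity with SCAD or SL0 improves polynomially when its first stages are omitted.

Several questions remain. Theorem 3 limits the length of the inner loops, and we have not excluded recovery by arbitrarily long loops at very small thresholds. We have not treated hard thresholding or measurement noise. A fixed extrapolation weight changes none of our exponents, but its effect on the constants is undetermined.

## Appendix A: Auxiliary Lemmas

The subspace $\ker\mathbf A$ is uniformly distributed and independent of $\mathbf x^*$. We realize it as the range of an $n\times d$ standard Gaussian matrix $\mathbf B$ with rows $b_i$. Then

$$\Pi\mathbf v=\mathbf B(\mathbf B^{\mathsf T}\mathbf B/n)^{-1}\mathbf B^{\mathsf T}\mathbf v/n,\qquad\|\mathbf B^{\mathsf T}\mathbf B/n-\mathbf I\|_{\rm op}\lesssim\sqrt\gamma\quad\text{w.h.p.}\tag{4}$$

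In particular, $\mathbf h=\mathbf B\theta$ has $\|\mathbf h\|=(1+O(\sqrt\gamma))|\theta|$, where $|\cdot|$ is the Euclidean norm. W.h.p. we also have

$$\min_{x_i^*\ne0}|x_i^*|\ge n^{-2},\qquad\max_i|b_i|\le2\sqrt n.\tag{5}$$

Write $\Delta f=n^{-1}\sum_if(x_i^*,b_i)-\mathbb Ef(X,b)$ and $\mathbf h_k=\mathbf x_k-\mathbf x^*$.

**Lemma 1.** *Fix $p>0$. Let $f_t$ be continuous in $t$, where $t$ ranges over a subset of the ball of radius $2$ in $\mathbb R^{2d}$, and let $f_0=0$. Suppose that for $|t-t'|\le\delta\le4$ and all integers $k\ge2$,*

$$\mathbb E|f_t-f_{t'}|^k\le k!\,(\sigma\delta^p)^2(M\delta^p)^{k-2}.$$

*Then $\sup_t|\Delta f_t|\lesssim\sigma\sqrt\gamma+M\gamma$ with probability $1-O(e^{-d})$.*

*Proof:* Take nets of mesh $2^{-j}$, $j\ge1$, with log-cardinality $O(dj)$. By Bernstein's inequality and a union bound, with probability $1-O(e^{-dj})$ all links of the chain at level $j$ contribute $O\big(2^{-jp}(\sigma\sqrt{\gamma j}+M\gamma j)\big)$. Sum over $j$. ∎

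**Lemma 2.** *There are $c_w\in(0,1)$ and $C_w$ with the following property. Let $\kappa\in[0,1]$, $z_{-1}=z_0$ and $\tilde z_k=z_k+w(z_k-z_{k-1})$. If $\|z_{k+1}-(1-\kappa)\tilde z_k\|\le\beta\|\tilde z_k\|+\nu$ at each step, then*

$$\|z_k\|\le C_w\lambda^k\|z_0\|+C_w\nu\sum_{i<k}\lambda^i,\qquad\lambda=1-c_w\kappa+C_w\beta.$$

*Proof:* The companion matrix $M_\kappa$ of the unperturbed recursion has characteristic polynomial $z^2-(1-\kappa)(1+w)z+(1-\kappa)w$. For small $\kappa$ its roots are simple. They equal $1-\kappa/(1-w)+O(\kappa^2)$ and $w+O(\kappa)$. For all $\kappa\in(0,1]$ they lie in the open unit disc.

By compactness, $\|M_\kappa^k\|\le C(1-c_w\kappa)^k$ uniformly in $\kappa$. The matrix $M_\kappa$ therefore contracts by $1-c_w\kappa$ in the equivalent norm $\sup_k(1-c_w\kappa)^{-k}\|M_\kappa^k\,\cdot\|$. The claim follows by induction in this norm. ∎

We next describe the limit $n\to\infty$. Let $\mathcal G$ be a separable, infinite-dimensional Hilbert space of centered jointly Gaussian variables, independent of $X$. Let $H=L^2(X,\mathcal G)$. Let $P$ be the orthogonal projection of $H$ onto $\mathcal G$, and put $\bar f=f-Pf$. Fix a unitary map $U:\mathcal G^\perp\to\mathcal G$ and define

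$$J=\sqrt\gamma\,I+\sqrt{1-\gamma}\,U:\mathcal G^\perp\to H,\qquad\Pi=JJ^*,\qquad r=\sqrt{(1-\gamma)/\gamma}.$$

The map $J$ is an isometry, and $J^*f=\sqrt\gamma\bar f+\sqrt{1-\gamma}\,U^*Pf$. Hence

$$\Pi\phi=\gamma\phi+\sqrt{\gamma(1-\gamma)}\,U\phi\quad(\phi\in\mathcal G^\perp),\qquad\Pi f=0\iff U\bar f=-rPf.\tag{6}$$

A *program* starts from square-integrable entrywise functions of $\mathbf x^*$ and makes finitely many steps of the kind allowed in a first-order method. The same instructions can be run in $H$, with $X$ in place of $\mathbf x^*$.

**Lemma 3.** *The vectors of a program agree, up to errors of norm $o(1)$ in probability, with vectors whose rows are i.i.d. copies of the corresponding variables in $H$.*

*Proof:* Each variable of the program is a function of $X$ and finitely many $g_j=U\phi_j$. Here the $\phi_j\in\mathcal G^\perp$ are orthonormal, and $\phi_j$ depends only on $X,g_1,\dots,g_{j-1}$. Indeed, if $f$ depends on $X,g_1,\dots,g_t$, then $Pf$ lies in the span of these $g_j$, and orthogonalizing $\bar f$ creates at most one new $\phi_{t+1}$.

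It suffices to construct standard Gaussian vectors $\mathbf g_j$, independent of each other and of $\mathbf x^*$, such that

$$\Pi\boldsymbol\phi_j=\gamma\boldsymbol\phi_j+\sqrt{\gamma(1-\gamma)}\,\mathbf g_j+o(1),$$

where $\boldsymbol\phi_j$ is $\phi_j$ evaluated row by row. The identity $\Pi^2=\Pi$ then determines $\Pi\mathbf g_j$, and all steps preserve $o(1)$ errors.

Suppose this is done for $j\le t$, and let $\mathcal K$ be the span of the $\boldsymbol\phi_j$ and $\Pi\boldsymbol\phi_j$. Given the past, $\Pi$ acts on $\mathcal K^\perp$ as a uniformly random projection of rank $d-O(1)$. By the law of large numbers, $\boldsymbol\phi_{t+1}$ is within $o(1)$ of a unit vector of $\mathcal K^\perp$. Up to $o(1)$, its projection is therefore $\gamma\boldsymbol\phi_{t+1}$ plus a uniformly directed vector of norm $\sqrt{\gamma(1-\gamma)}$. The latter can be coupled with a fresh Gaussian vector. ∎

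## Appendix B: Proof of Theorem 1

Put $\Xi_q(\tau)^2=\mathbb E\max(|G|,\tau)^{2q-2}$. The function $\Xi_q$ is nonincreasing, and $\tau^{1-q}\Xi_q(\tau)$ is nondecreasing and at most $1$. For $\tau\le1$, the order of $\Xi_q(\tau)$ is $\tau^{q-1/2}$, $\sqrt{\log(e/\tau)}$ or $1$, according as $q<1/2$, $q=1/2$ or $q>1/2$.

Let $\tau_\gamma$ solve $\tau=\sqrt\gamma\,\Xi_q(\tau)$. Then $\tau_\gamma^{2-q}\asymp\varepsilon_q(\gamma)$. If $\eta\in(0,1)$ and $\varepsilon\ge(\tau_\gamma/\eta)^{2-q}$, then

$$\sqrt\gamma\,\tau\,\Xi_q(\tau)\le\eta(\varepsilon\tau^q+\tau^2)\qquad\text{for all }\tau>0.\tag{7}$$

For $\tau\ge\tau_\gamma/\eta$, this follows from $\sqrt\gamma\,\Xi_q(\tau)\le\tau_\gamma$. For smaller $\tau$, it follows from $\sqrt\gamma\,\tau^{1-q}\Xi_q(\tau)\le\eta^{q-1}\tau_\gamma^{2-q}$.

*1) Success in (a):* Let $\tau=|\theta|>0$. We split $n^{-1}(\|\mathbf x^*+\mathbf B\theta\|_q^q-\|\mathbf x^*\|_q^q)$ into the contributions of the zero and the nonzero entries.

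Apply Lemma 1 to $1_{X=0}|b\cdot t|^q$, with $\sigma\asymp\sqrt\varepsilon$ and $M\asymp1$. By homogeneity, and since $\varepsilon\gg\gamma$, the zero entries contribute at least a constant times $\varepsilon\tau^q$ for all $\theta$.

For the nonzero entries, take $f_t=1_{X\ne0}(|X+\tau b\cdot t|^q-|X|^q)$, and put $N=|b\cdot(t-t')|$. Given $b$, the increment is at most $(\tau N)^q$. Since $\big||y+z|^q-|y|^q\big|\lesssim|z|\max(|y|,|z|)^{q-1}$, its conditional $L^2$ norm is at most a constant times

$$\tau N\,\Xi_q(\tau N)\le\tau\,\Xi_q(\tau)\max(N,N^q).$$

So Lemma 1 applies with $p=q$, $\sigma\asymp\tau\Xi_q(\tau)$ and $M\asymp\tau^q$. The mean contribution is

$$(1-\varepsilon)\,\mathbb E|G|^q\big((1+\tau^2)^{q/2}-1\big)\gtrsim\min(\tau^2,\tau^q).$$

Take a union bound over $O(\log n)$ dyadic scales. For $n^{-C}\le\tau\le n$, the total difference is at least

$$c_1\big(\varepsilon\tau^q+\min(\tau^2,\tau^q)\big)-C'\big(\sqrt\gamma\,\tau\,\Xi_q(\tau)+\gamma\tau^q\big).$$

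This is positive by (7) when $\tau\le1$, and by $\tau\Xi_q(\tau)\le\tau^q$ when $\tau>1$.

For $\tau>n$, the zero entries alone cost more than $\mathbf x^*$. For $\tau<n^{-C}$ with $C(1-q)>3$, (5) bounds the nonzero contribution by $O(n^3\tau)=o(\tau^q)$. Thus $\mathbf x^*$ is the unique minimizer.

*2) A competing feasible point:* Let $\rho$ be as in (b), with right derivative $\rho'$. Define

$$\varphi(x)=\operatorname{sign}(x)\,\rho'\big(2\max(|x|,2\tau)\big)\,1_{|x|\ge\tau},\qquad\Xi(\tau)=\|\varphi(G)\|.$$

For small $\tau$ we have $\Xi(\tau)\gtrsim1$ and $\Xi(\tau)\gtrsim\sqrt\tau\rho'(4\tau)=\sqrt\tau\sup|\varphi|$.

**Lemma 4.** *There are constants $C,c_1>0$ such that (1) fails whenever some small $\tau\ge C\gamma$ satisfies*

$$\varepsilon\rho(\tau)+C\tau^2<c_1\sqrt\gamma\,\tau\,\Xi(\tau).\tag{8}$$

*Proof:* Put $t=\tau\sqrt\gamma/\|\varphi(X)\|$ and $\tau'=\tau\sqrt{1-\gamma}$. Consider the feasible point $\mathbf x^*-(t/\gamma)\Pi\varphi(\mathbf x^*)$. By concavity, a perturbation of norm $o(1)$ changes the cost per entry by at most $\rho(o(1))$. So by Lemma 3 and (6), the cost per entry of this point converges to $\mathbb EQ(X-t\varphi(X))$, where $Q(x)=\mathbb E\rho(|x+\tau'Z|)$.

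Concavity also gives $Q(0)\le\rho(\tau)$ and

$$\mathbb EQ(G)-\mathbb E\rho(|G|)\le(\sqrt{1+\tau^2}-1)\,\mathbb E\rho(|G|)\lesssim\tau^2.$$

Let $p$ be the density of $\tau'Z$. For $x\ge\tau/2$,

$$Q'(x)=\int_0^\infty\rho'(y)\,[p(y-x)-p(y+x)]\,dy\gtrsim\rho'(2x),$$

as is seen by keeping only $y\in[x,x+\tau/2]$. Moreover, $t|\varphi|\lesssim\sqrt{\gamma\tau}$, so $t|\varphi|\le\tau/2$. It follows that $Q(x)-Q(x-t\varphi(x))\gtrsim t\varphi(x)^2$ for all $x$. The expectation of the right side is of order $\sqrt\gamma\,\tau\,\Xi(\tau)$. Under (8), the limiting cost is therefore below $\mathbb E\rho(|X|)$. ∎

*3) Failure in (a):* Here $\Xi\asymp\Xi_q$. Take $\tau=\eta\tau_\gamma$ for a small constant $\eta$. The right side of (8) is at least a constant times $\tau^2/\eta$. The left side is $O(\tau^2)$ if $\varepsilon\le\tau^{2-q}$. So (8) holds.

*4) Proof of (b):* If (8) holds for some $\varepsilon$, it holds for all smaller ones. Suppose, for a contradiction, that at $\varepsilon=C_1\gamma^{3/4}$ it is false for all small $\gamma$ and all admissible $\tau$.

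Given a small $\tau$, choose $\gamma$ so that the right side of (8) equals $(C+1)\tau^2$. Then $\sqrt\gamma\asymp\tau/\Xi(\tau)\lesssim\tau$, so $\tau$ is admissible. We obtain $C_1\gamma^{3/4}\rho(\tau)\ge\tau^2$. With constants now depending on $C_1$, this reads

$$\rho(\tau)\gtrsim\sqrt\tau\;\Xi(\tau)^{3/2}.\tag{9}$$

Inserting $\Xi(\tau)\gtrsim\sqrt\tau\rho'(4\tau)$ gives $\rho'(t)\rho(t)^{-2/3}\lesssim t^{-5/6}$ for small $t$. Since $\rho(0+)=0$, integration gives $\rho(t)\lesssim\sqrt t$.

By (9), $\Xi$ is then bounded, so $\rho'$ is square-integrable near zero. The Cauchy–Schwarz inequality now gives $\rho(t)=o(\sqrt t)$. This contradicts (9), because $\Xi\gtrsim1$. ∎

## Appendix C: Proof of Theorem 2

Write $\bar\alpha=\min(\alpha,1)$ and $\mu(\alpha)=\mathbb E[G\psi_\alpha(G)]$. For all three shrinkages, $\psi(t)/t$ is nonincreasing on $(0,\infty)$ and tends to $1$ at zero. So $\mu$ increases to $1$. The formula $\mu(\alpha)=\alpha^3\int t\psi(t)e^{-\alpha^2t^2/2}dt/\sqrt{2\pi}$ shows that $\mu(\alpha)/\alpha^3$ is nonincreasing.

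For $\tau=|\theta|$, Gaussian regression gives

$$\mathbb E[b\,\psi_\alpha(X+b\cdot\theta)]=\Big[\varepsilon\mu(\alpha/\tau)+(1-\varepsilon)\mu\big(\alpha/\sqrt{1+\tau^2}\big)\Big]\theta.\tag{10}$$

Put $\kappa(\alpha)=\varepsilon+(1-\varepsilon)\mu(\alpha)$. The ratio of the bracket to $\kappa(\alpha)$ tends to $1$, uniformly, as $\tau/\bar\alpha\to0$.

For $\alpha\le1$, define $v(\alpha)$ as follows.

- For SCAD and SL0, $v(\alpha)=\alpha^{3/2}$. In this case $\mu(\alpha)\asymp\alpha^3$.
- For the $\ell_q$ shrinkage, $v(\alpha)=\alpha^{2-q}\Xi_q(\alpha)$. In this case $\mu(\alpha)\asymp\alpha^{2-q}$.

Uniformly in $z$, we have $\|\psi_\alpha(G+z)\|\lesssim v(\alpha)$ and $\alpha\|\psi_\alpha'(G+z)\|\lesssim\alpha^{3/2}\lesssim v(\alpha)$.

We apply Lemma 1 to $(b\cdot e)\psi_\alpha(X+\bar\alpha\,b\cdot t)$, with $|t|,|e|\le1$. Put

$$N=|b\cdot(e-e')|+|b\cdot e'|\,|b\cdot(t-t')|.$$

For parameters at distance $\delta$, we have $\mathbb EN^k\le k!(C\delta)^k$.

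Let $\alpha\le1$. Given $b$, the increment is $O(\alpha N)$, and its $L^2$ norm on $\{X\ne0\}$ is $O(v(\alpha)N)$. So the nonzero entries have deviation $O(\sqrt\gamma\,v(\alpha)+\gamma\alpha)$. The zero entries have deviation $O(\alpha\sqrt{\gamma\varepsilon})$, and by scaling a single event covers all $\alpha\le1$. For $\alpha>1$, the bound $|\psi_\alpha(x)|\le|x|$ gives total deviation $O(\sqrt\gamma)$.

There are $O(\log n)$ powers of $c$ in $[n^{-C},n]$, and we take a union bound over them. For $\alpha<n^{-C}$ with $C$ large, (5) gives $|\psi_\alpha|\le\alpha/n$ on every nonzero entry. Both the empirical and the mean contribution of these entries are then $o(\alpha)$.

Combining these bounds with (4) and (10), we obtain the following. For every constant $\eta_1>0$ there is $\eta_2\in(0,1/2)$ such that, w.h.p., for all thresholds and all $\mathbf h\in\ker\mathbf A$ with $\|\mathbf h\|\le\eta_2\bar\alpha$,

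$$\|\Pi\psi_\alpha(\mathbf x^*+\mathbf h)-\kappa(\alpha)\mathbf h\|\le\eta_1\kappa(\alpha)\|\mathbf h\|+C\nu(\alpha),\qquad\nu(\alpha)=\sqrt\gamma\,v(\bar\alpha)+\bar\alpha\sqrt{\gamma\varepsilon}.$$

Take $\eta_1=c_w/(2C_w)$ and $\eta=\eta_2/(3C_w+3)$. Suppose that an inner loop starts with $\|\mathbf h\|\le\eta\bar\alpha$, and that

$$\nu(\alpha)\le\eta'\bar\alpha\,\kappa(\alpha)\tag{11}$$

for a sufficiently small constant $\eta'$. By induction and Lemma 2, the error after $k$ steps of this loop is at most

$$\big[C_w(1-c_w\kappa(\alpha)/2)^k+c/2\big]\eta\bar\alpha,$$

and the extrapolated errors stay below $\eta_2\bar\alpha$. If $T\kappa(\alpha)$ exceeds a large constant, the loop ends with error at most $c\eta\bar\alpha$. This gives the starting hypothesis for the next loop.

The first loop satisfies the hypothesis because $\|\Pi\mathbf x^*\|\le2\sqrt\gamma$ w.h.p. Also $T\kappa\ge T\varepsilon\ge C$. It remains to verify (11). The second term of $\nu$ is harmless because $\gamma\ll\varepsilon$. The first term is handled as follows.

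- In case (a), the required bound is (7) at $\tau=\bar\alpha$.
- In case (b), it follows from $\varepsilon+\bar\alpha^3\ge\varepsilon^{5/6}\bar\alpha^{1/2}$.
- In case (c), it follows from $\sqrt{\gamma\alpha}\lesssim\gamma^{3/4}$. ∎

## Appendix D: An Information Bound and Proof of Proposition 1

We work in $H$. Let $\mathcal F\subset H$ be a finite-dimensional subspace, and let $\Lambda$ be a nonzero linear functional on $\mathcal G_{\mathcal F}=\{U\bar f:f\in\mathcal F\}$. Call an element of $H$ *visible* if it is a function of the variables $g+\Lambda(g)X$, $g\in\mathcal G_{\mathcal F}$. If $f$ is visible, then $Pf\in\mathcal G_{\mathcal F}$.

Call $(\mathcal F,\Lambda)$ a *state* if every $f\in\mathcal F$ is visible and satisfies

$$\Lambda(U\bar f)=-r\Lambda(Pf).\tag{12}$$

Write $\Lambda(g)=\mathbb E[gZ]/s$, where $Z\in\mathcal G_{\mathcal F}$ has unit norm and $s>0$. We call $s$ the *noise level*. The visible variables are the functions of $Y=X+sZ$ and of $\ker\Lambda$, and $\ker\Lambda$ is independent of $(X,Z)$. Put $S=\mathbb E[Z\mid Y]/s$. For $s\le1$, every visible $f$ satisfies

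$$\Lambda(Pf)=\mathbb E[fS],\qquad\|f-X\|^2\ge(1-\varepsilon)\frac{s^2}{1+s^2}\ge\frac{s^2}4.\tag{13}$$

The second bound is the Gaussian estimation error on the event $X\ne0$.

**Lemma 5.**

*(i) Let $\zeta\in\mathcal G$, and let $f\ne0$ be a function of $X+\zeta$ with $\Pi f=0$. Then $\operatorname{span}(f)$, with $\Lambda(\zeta)=1$, is a state of noise level $\|\zeta\|$.*

*(ii) In a state, for each $f\in\mathcal F$, the variable $\Pi f$ is visible and equals $J\bar f_1$ for some $f_1\in\mathcal F$.*

*(iii) Adjoining a visible variable to $\mathcal F$ gives a state $\mathcal F'$ whose functional extends $\Lambda$. Its noise level $s'\le s$ satisfies*

$$\frac1{s'}=r\sup_{f\in\mathcal F',\ \bar f\ne0}\frac{|\mathbb E[fS]|}{\|\bar f\|}.\tag{14}$$

*Proof:* (i) The variable $Pf$ is a multiple of $\zeta$. By (6), $U\bar f=-rPf$, and both sides are nonzero because $f\ne0$.

(ii) Write $Pf=U\bar e$ with $e\in\mathcal F$, and put $f_1=\sqrt\gamma f+\sqrt{1-\gamma}\,e$. Then $J^*f=\bar f_1$. By (12), $\Lambda(Pf)=-r\Lambda(Pe)$. Hence $\Lambda(Pf_1)=0$, and then $\Lambda(U\bar f_1)=0$. So all three terms of

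$$J\bar f_1=\sqrt\gamma f_1-\sqrt\gamma Pf_1+\sqrt{1-\gamma}\,U\bar f_1\tag{15}$$

are visible.

(iii) Define the extension by (12). To see that it is well defined, let $f\in\mathcal F'$ have $\bar f=0$. Then $f\in\mathcal G_{\mathcal F}$ is visible, so $\Lambda(f)X$ is visible. Since $X$ is not visible, $\Lambda(f)=0$. By (13), the right side of (14) is the norm of the extension. ∎

We also need a bound on $S$. Let $p_s$ denote the $\mathcal N(0,s^2)$ density, and let $p=(1-\varepsilon)p_{\sqrt{1+s^2}}+\varepsilon p_s$. Then $S=-p'(Y)/p(Y)$, so

$$|S|\le|Y|+\frac{\varepsilon|Y|p_s(Y)}{s^2p(Y)}.$$

For $s\le1$, the second term has second moment at most $2\varepsilon^2s^{-4}\int y^2p_s^2/p_{\sqrt{1+s^2}}\,dy\lesssim\varepsilon^2/s^3$. Thus, for every event $\mathcal E$,

$$\|S1_{\mathcal E}\|^2\lesssim\mathbb E[Y^21_{\mathcal E}]+\varepsilon^2/s^3.\tag{16}$$

*Proof of Proposition 1:* The starting point is $X-\Pi X=(1-\gamma)(X-UX/r)$. By Lemma 5(i), it defines a state with $\sqrt\gamma/2\le s\le2\sqrt\gamma$. Before each application of $\Pi$, adjoin its argument to the state. All variables of the method are then visible.

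By (16), $\|S\|^2\le C(1+\varepsilon^2/s^3)$. Put $c_1=\min\{1/2,(4C)^{-1/2}\}$ and assume $\varepsilon^2\le c_1^3\gamma^{3/2}$. If $s\ge c_1\sqrt\gamma$, then $\|S\|^2\le2C$ and $s^2\|S\|^2\le1/2$.

For visible $f$, the variable $\bar f+\mathbb E[fZ]Z$ differs from $f$ by an element of $\ker\Lambda$. It therefore has the same inner product with $S$, and so

$$\mathbb E[fS]^2\le\|S\|^2\big(\|\bar f\|^2+s^2\,\mathbb E[fS]^2\big).$$

Hence $\mathbb E[fS]^2\le4C\|\bar f\|^2$, and (14) gives $s'\ge c_1\sqrt\gamma$. By induction this bound holds throughout. Now apply (13) and Lemma 3. ∎

## Appendix E: Proof of Theorem 3

Put $u=\varepsilon^{1/3}$. Then $\gamma=Ku^5$ and $L^{40}\le K\le1/u$. Let $\alpha_1$ be the threshold in $(cK^{1/3}u,K^{1/3}u]$, and define

$$\alpha_2=K^{-3/2}u,\qquad R=K^{3/4}u,\qquad W=K^{5/6}u.$$

All these scales tend to zero with $\gamma$, and $\alpha_2\ge\varepsilon$.

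We first show that the error stays $O(R)$, and that the loop at $\alpha_1$ erases the earlier history. We then apply Lemma 5 to a trajectory started at a stationary point of that loop.

### 1) Uniform estimates

**Lemma 6.** *W.h.p., for all $\theta$, unit vectors $e$, bounded intervals $I$ and $j\in\{0,1,2\}$,*

$$\big|\Delta[(b\cdot e)^j1_{X+b\cdot\theta\in I}]\big|\lesssim L^{(j+1)/2}\sqrt{\gamma(|I|+\varepsilon)}.$$

*Proof:* We use the relative Vapnik–Chervonenkis inequality [19, Thm. 5.1]. For a class of sets of VC dimension $O(d)$, it gives w.h.p.

$$|\Delta1_{\mathcal S}|\lesssim\sqrt{\gamma L\Pr(\mathcal S)}+\gamma L\quad\text{for all }\mathcal S\text{ in the class.}$$

Apply it to intersections of at most four half-spaces in $\mathbb R^{d+1}$. Note that $\Pr(X+b\cdot\theta\in I)\le|I|+\varepsilon$ and $\gamma L\le\varepsilon$. Integrating over the level sets of $b\cdot e$ proves the bound for the part where $|b\cdot e|\le4\sqrt L$.

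By the same inequality, only $O(\gamma Ln)$ rows have $|b_i\cdot e|>4\sqrt L$. Gaussian concentration and a union bound show that every submatrix of $\mathbf B$ with this many rows has squared operator norm $O(\gamma L^2n)$. These rows therefore contribute $O(\gamma L^{1+j/2})$. The corresponding expectation is $O(\gamma)$. ∎

Define $\Phi_\alpha(x)=-\int_{|x|}^\infty\psi_\alpha$ and $F_\alpha(\mathbf h)=n^{-1}\sum_i\Phi_\alpha(x_i^*+h_i)$. On $\ker\mathbf A$, with the normalized inner product, $\nabla F_\alpha(\mathbf h)=\Pi\psi_\alpha(\mathbf x^*+\mathbf h)$.

For SCAD and SL0, each of $\Phi_1,\psi,\psi'$ is a signed mixture of indicators of intervals $I$, and $\sqrt{1+|I|}$ is integrable under the total variation of the mixture. So Lemma 6 applies to $F_\alpha$ and its first two derivatives.

Fix a small constant $r_0$. For $\alpha\le\alpha_1$ and $\mathbf h,\mathbf h'\in\ker\mathbf A$ of norm at most $r_0$, we obtain

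$$\alpha^{-3}F_\alpha(\mathbf h)=-\frac{c_\psi}{\sqrt{1+\|\mathbf h\|^2}}+O\Big(\alpha^2+\frac{\varepsilon+\sqrt{\gamma L(\alpha+\varepsilon)}}\alpha\Big),\tag{17}$$

$$\|\nabla F_\alpha(\mathbf h)\|\lesssim\alpha^3\|\mathbf h\|+\varepsilon\alpha+L\alpha\sqrt{\gamma(\alpha+\varepsilon)},\tag{18}$$

$$\|\nabla F_\alpha(\mathbf h)-\nabla F_\alpha(\mathbf h')-\mu(\alpha)(\mathbf h-\mathbf h')\|\le C\big(r_0^2\mu(\alpha)+\varepsilon K^{2/3}L^{3/2}\big)\|\mathbf h-\mathbf h'\|.\tag{19}$$

Here $c_\psi=-\int\Phi_1/\sqrt{2\pi}>0$, and $C$ does not depend on $r_0$. The means in these estimates are computed as follows.

- For (17), expand the Gaussian density at zero. The zero entries add $O(\varepsilon\alpha^2)$ to $F_\alpha$.
- For (18), use (10) and $|\psi_\alpha|\lesssim\alpha$.
- For (19), the Jacobian of $\mu(\alpha/\sqrt{1+|\theta|^2})\theta$ is $\mu(\alpha)(\mathbf I+O(|\theta|^2))$, because $0\le t\mu'(t)\le3\mu(t)$. The zero entries add $O(\varepsilon)$. For the deviation term, note that $\sqrt{\gamma\alpha_1}\le\varepsilon K^{2/3}$.

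### 2) The error stays $O(R)$

For $\alpha\ge\alpha_1$, condition (11) holds because $\gamma\ll\alpha_1^5$. Also $T\kappa(\alpha)\gtrsim K$. By Appendix C, the loop at $\alpha_1$ starts with error at most $\alpha_1$.

Put $\mathbf v_k=\mathbf h_k-\mathbf h_{k-1}$. Every step has size $O(\alpha)$, so the bounds below inductively keep all points in the ball of radius $r_0$. By (19), $\nabla F_\alpha$ is $\beta$-Lipschitz there with $\beta\le(1-w)/2$. The descent lemma and (2) give

$$F_\alpha(\mathbf h_{k+1})-F_\alpha(\mathbf h_k)\le(w+\beta)\|\mathbf v_k\|\|\mathbf v_{k+1}\|-(1-\tfrac\beta2)\|\mathbf v_{k+1}\|^2\le\tfrac12\|\mathbf v_k\|^2-\tfrac12\|\mathbf v_{k+1}\|^2.$$

Each loop starts at rest, so $F_\alpha$ never exceeds its value at the start of the loop. Summing the errors in (17) over the thresholds in $[\alpha_2,\alpha_1]$ yields, for every $T$,

$$\|\mathbf h_k\|^2\lesssim\alpha_1^2+\varepsilon/\alpha_2+\sqrt{\gamma L/\alpha_2}\lesssim R^2.$$

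For $\alpha<\alpha_2$ and $\|\mathbf h\|\lesssim R$, the right side of (18) is $O(\varepsilon\alpha)$. If $\varepsilon T\le K^2$, the total movement from threshold $\alpha$ onwards is therefore $O(K^2\alpha)$. Since $K^2\alpha_2\ll R$, the error remains $O(R)$ forever.

In that case, the movement at thresholds below $\gamma$ is $O(K^2\gamma)=O(u^2)$. This is negligible compared with $uK^{-3/4}\ge u^{7/4}$. It thus suffices to treat the thresholds down to $\gamma$, or down to $\alpha_2$ for the last assertion of the theorem. There are $O(L)$ of them.

### 3) The loop at $\alpha_1$ erases the past

For SCAD, let $\hat\psi=\psi$. For SL0, let $\hat\psi(t)=t(e^{-t^2}-e^{-K/4})_+$. In both cases, $\hat\psi_\alpha$ vanishes outside $[-W/2,W/2]$ for $\alpha\le\alpha_1$. The quantity $\vartheta=\sup|\psi-\hat\psi|$ is zero for SCAD and at most $e^{-K/5}$ for SL0.

Consider a *reference trajectory* that uses $\hat\psi$ and starts the loop at $\alpha_1$ from any feasible point of error at most $\alpha_1$. Apply Lemma 2 and (19) to its difference from the true trajectory, with $r_0$ small. At $\alpha_1$ we have $\lambda\le1-c_1K\varepsilon$. At later thresholds we have $\lambda\le1+C\varepsilon K^{2/3}L^{3/2}$.

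By induction, the reference trajectory stays in the ball of radius $r_0$. After the loop at $\alpha_1$, the two trajectories differ by at most

$$\exp\big(C\varepsilon TK^{2/3}L^{5/2}\big)\big(e^{-c_1\varepsilon TK}+TL\vartheta\big)\le\gamma.\tag{20}$$

Here we used $\varepsilon T\ge1$ and $K\ge L^{40}$, and for SL0 also $\varepsilon T\le K^{1/4}$.

### 4) A stationary point that depends on one Gaussian

We now work in $H$. For $0\le\chi\le\chi_0$, with $\chi_0$ a small constant, the map $x\mapsto x+\chi\hat\psi_{\alpha_1}(x)$ is bi-Lipschitz. Define $\Psi$ by $\Psi(x+\chi\hat\psi_{\alpha_1}(x))=\hat\psi_{\alpha_1}(x)$. Then $\Psi$ is Lipschitz and supported in $[-W/2,W/2]$. It satisfies $0\le\Psi(y)/y\le1$ and $\int\Psi'^2\lesssim\alpha_1$.

For $s\in[\gamma,1]$, put

$$D=\mathbb E[Z\Psi(X+sZ)]/s,\qquad V=\mathbb E\Psi(X+sZ)^2.$$

The part of $D$ from $X\ne0$ equals $(1-\varepsilon)\mathbb E[y\Psi(y)]/(1+s^2)$, where $y\sim\mathcal N(0,1+s^2)$. The part from $X=0$ lies in $[0,\varepsilon]$. Hence $D\asymp\alpha_1^3$, and likewise $V\asymp\alpha_1^3$.

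The continuous map $(\chi,s)\mapsto(\gamma/D,\sqrt{\gamma V}/D)$ takes values of order $(u^2,u)$. It therefore sends $[0,\chi_0]\times[\gamma,1]$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

For $\zeta\in\mathcal G$ with $\|\zeta\|=s$, we have $P\Psi(X+\zeta)=D\zeta$. Define

$$\Gamma(\zeta)=-(rD)^{-1}U\big(\Psi(X+\zeta)-D\zeta\big).$$

Then $\|\Gamma(\zeta)\|^2=(V-D^2s^2)/(rD)^2=s^2$, so $\Gamma$ preserves this sphere. Integrating over $X$ first gives

$$\|\Psi(X+\zeta)-\Psi(X+\zeta')\|^2\lesssim(\alpha_1+\varepsilon)\|\zeta-\zeta'\|^2.$$

Thus $\Gamma$ is a contraction, with constant $O(\sqrt{\gamma\alpha_1}/\alpha_1^3)=O(K^{-1/3})$.

Let $\zeta$ be its fixed point. Put $f^\circ=\Psi(X+\zeta)$ and $x^\circ=X+\zeta-\chi f^\circ$. Using (6) and $\chi D=\gamma$, we find

$$\hat\psi_{\alpha_1}(x^\circ)=f^\circ,\qquad\Pi f^\circ=0,\qquad x^\circ-X=-\Pi\bar f^\circ/D,\qquad\|x^\circ-X\|\le s.$$

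Let $\hat x_k$ be the reference trajectory in $H$ started at $x^\circ$. It does not move during the loop at $\alpha_1$.

By (6), the iterates $\zeta_j=\Gamma^j(sUX/\|X\|)$ are generated by programs. So are the points $X-\Pi(\Psi(X+\zeta_j)-D\zeta_j)/D$. These converge to $x^\circ$, and their finite-dimensional versions are feasible with error $O(u)$.

Apply (20) and Lemma 3 to these starting points, and let $j\to\infty$. W.h.p., for the finitely many iterates under consideration after the loop at $\alpha_1$,

$$\big|\,\|\mathbf h_k\|-\|\hat x_k-X\|\,\big|\le2\gamma.\tag{21}$$

In particular, $\|\hat x_k-X\|\lesssim R$ by Step 2.

### 5) The lost information is not regained

By Lemma 5(i), $f^\circ$ defines a state of noise level $s\asymp u$ in which $x^\circ$ is visible. Let $\tilde x_k$ denote the extrapolated reference iterates. At step $k$, adjoin $f_k=\hat\psi_\alpha(\tilde x_k)$ to the state. By Lemma 5(ii), all reference iterates are visible, and

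$$\tilde x_k-X=J\bar e_k\qquad\text{for some }e_k\in\mathcal F_k=\operatorname{span}(f^\circ,f_0,\dots,f_{k-1}).$$

Let $\mathcal E_k$ be the event that at least one of $f^\circ,f_0,\dots,f_{k-1}$ is nonzero. We claim that

$$\mathcal E_k\subset\{|X|\le W\}\cup\mathcal B_k\quad\text{for an event }\mathcal B_k\text{ with }\Pr(\mathcal B_k)\le\gamma^{10}.\tag{22}$$

This holds for $k=0$ with $\mathcal B_0=\{|\zeta|\ge W/2\}$. Assume it holds up to $k$. Then $\Pr(\mathcal E_k)\lesssim W$ is small. Every $f\in\mathcal F_k$ vanishes outside $\mathcal E_k$, so two applications of the Cauchy–Schwarz inequality give

$$\|Pf\|\le(3\Pr(\mathcal E_k))^{1/4}\|f\|\le\tfrac12\|f\|\le\|\bar f\|.\tag{23}$$

Outside $\mathcal E_k$ we have $e_k=0$. There, (15) gives $\tilde x_k=X+\xi_k$, where

$$\xi_k=\sqrt{1-\gamma}\,U\bar e_k-\sqrt\gamma\,Pe_k\in\mathcal G,\qquad\|\xi_k\|\le2\|\bar e_k\|\lesssim R.$$

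Hence $\mathcal E_{k+1}\setminus\mathcal E_k\subset\{|X+\xi_k|\le W/2\}$, and we may take $\mathcal B_{k+1}=\mathcal B_k\cup\{|\xi_k|\ge W/2\}$.

There are $O(TL)$ steps, and $W^2/R^2=K^{1/6}$. In all cases of the theorem, $\log T\le K^{1/7}$. So the probability of $\mathcal B_{k+1}$ is at most $CTL\exp(-c_1K^{1/6})\le\gamma^{10}$. This proves (22).

The noise level never increases, so it is always at most $W$. By (22), $\mathbb E[Y^21_{\mathcal E_{k+1}}]\lesssim W^3$. Combining (14), (16) and (23), successive noise levels satisfy

$$\frac1{s_{k+1}^2}\le\frac C\gamma\Big(W^3+\frac{\varepsilon^2}{s_k^3}\Big).$$

Put $c_2=(2C)^{-1/2}$ and $s_*=c_2uK^{-3/4}$. The initial noise level exceeds $s_*$. If $s_k\ge s_*$, then, since $K$ is large,

$$\frac1{s_{k+1}^2}\le\frac C{u^2}\big(K^{3/2}+c_2^{-3}K^{5/4}\big)\le\frac{2CK^{3/2}}{u^2}=\frac1{s_*^2}.$$

So $s_k\ge s_*$ throughout. By (13), $\|\hat x_k-X\|\ge s_*/2$. Together with (21) and the bound on the remaining movement in Step 2, this proves the first inequality in (3). The second follows from $K\le1/u$. ∎
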